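\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}
\def\ee{\mathrm{e}}

\title[The Volatility--Accuracy Frontier]{The Volatility--Accuracy Frontier of Social Learning in a Slowly Changing World}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
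How accurately can a society track a changing state if its actions may change only so often? We study this question in sequential social learning with binary actions, a binary state that flips with a small probability $\eps$, and symmetric signals that never fully reveal the state. Behavior is unrestricted. With unbounded signals, the lowest mistake rate compatible with a switching rate of at most $\rho$, where $\liminf\rho/\eps>1$, is asymptotically the minimum of $u+\eps/\beta(u)$ over $u\le(\rho-\eps)/2$. Here $\beta(u)$ is the power of the best test of size $u$ based on one signal. With bounded signals and $\rho\ge\eps$, it is of order $\eps/\rho+\sqrt\eps$. With binary signals of precision $\alpha$, the unconstrained optimum is asymptotically $\sqrt{2(1-\alpha)\eps}/(2\alpha-1)$. Rational agents who observe all past actions switch at a rate of order $\eps$, and we find their exact asymptotic mistake rate for unbounded signals. With bounded, Gaussian or power-tailed signals, they switch far less often than efficiency requires.
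\end{abstract}

\maketitle

\section{Introduction}

People who learn from one another's choices are prone to fads: a practice is abandoned although nothing about its merits has changed. It is tempting to count such episodes as pure waste. But when conditions evolve and information is private, a change in behavior is also how bad news about the prevailing practice gets out. How much volatility does a society need in order to keep up with its environment? Do rational individuals supply too much of it, or too little?

Consider physicians who choose between two antibiotics. The better drug changes from time to time as resistance spreads, and each physician sees her own test results and her colleagues' earlier prescriptions. If physicians depart from current practice only on overwhelming evidence, prescriptions are stable, but an obsolete drug stays in use for a long time. If they depart more readily, they catch changes sooner and also raise more false alarms.

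We study this tradeoff in the model of \citet*{mos}. A binary state flips with probability $\eps$ per period, and in each period a new agent sees a private signal and the past actions and guesses the state. For rational agents with binary signals, \citet{huang} proves that actions change more often than the state, even when temporary cascades occur. Her theorem describes one strategy profile under one family of signals. It does not say whether the excess volatility is avoidable or harmful, and she leaves long-run mistake probabilities as an open problem. We consider all strategy profiles and all symmetric signal distributions without fully revealing signals, and we ask which pairs of switching rates and mistake rates are feasible.

Our main result (Theorem \ref{thm:main}) gives the frontier of this set as $\eps\to0$. Let $\beta(u)$ be the highest probability with which one signal can expose a wrong action, if a right action may be rejected with probability at most $u$. With unbounded signals and a cap $\rho$ on the switching rate such that $\liminf\rho/\eps>1$, the lowest feasible mistake rate is
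\[
(1+o(1))\min_{0<u\le(\rho-\eps)/2}\Big\{u+\frac{\eps}{\beta(u)}\Big\}.
\]
No regularity of the tails is needed. With bounded signals and $\rho\ge\eps$, the lowest mistake rate is of order $\eps/\rho+\sqrt\eps$. For binary signals of precision $\alpha$ we also find the leading constant when switching is unconstrained. The optimum is asymptotically $\sqrt{2(1-\alpha)\eps}/(2\alpha-1)$, and an explicit threshold rule attains it (Theorem \ref{thm:binary}).

These results change the interpretation of excess volatility. With bounded signals it has little to do with rationality: any society that is more accurate than the strongest private signal must switch more often than the state (Proposition \ref{prop:excess}). An efficient society switches at a rate of order $\sqrt\eps$, so its number of action changes per state change grows without bound as the state becomes more stable.

The idea of the proof is as follows. Any behavior amounts to a sequence of statistical tests of the predecessor's action. While nobody switches, the probability that this action is wrong rises by about $\eps$ per period, and only the power of the tests holds it down. Power must be paid for with false rejections, which are switches. A quadratic potential turns this observation into a sharp bound for arbitrary history-dependent behavior. For the converse we construct protocols in which, with unbounded signals, checking an alarm costs almost nothing relative to raising and waiting for it.

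Finally, we locate rational agents who observe all past actions relative to the frontier (Theorem \ref{thm:eq}). Their switching rate is of order $\eps$ and their mistake rate is of order $\eps/\beta(\eps)$, with an exact asymptotic formula for unbounded signals. Up to a constant factor, no equally stable society does better. Yet with bounded, Gaussian or power-tailed signals their mistake rate exceeds the optimum by an unbounded factor. In these cases rational agents have too few fads.

\subsection*{Related Literature.}
The closest paper is \citet{huang}, from which we take the model and the question of comparing action and state volatility. The notion of a fad as a swing in behavior without a change in fundamentals goes back to \citet*{bhw}, who together with \citet{banerjee} introduced the herding model. The distinction between bounded and unbounded signals is due to \citet{ss}.

For a fixed state, \citet*{hmt} and \citet{rv} relate the speed of equilibrium learning to the tails of the signal distribution. Our proof of Theorem \ref{thm:eq} borrows their method of following the public belief along a run of identical actions. \citet*{sst} study a planner who internalizes the informational externality and show that she encourages contrarian behavior. \citet*{prss} find the optimal learning rate when agents occasionally follow their signals, and \citet*{bhj} study disclosure and transfers. With a fixed state, experimentation can be phased out. Here it has to continue forever, and its long-run frequency is the object of interest.

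For a changing state, \citet{krishnamurthy} formulates a planner's choice between revealing and herding as a dynamic program and derives structural properties. \citet*{lpv} consider a continuum of agents who sample past actions. They show that equilibrium welfare generally stays away from the first best as the state becomes persistent, whereas a planner can approach it. \citet*{dgh} study a Gaussian state on a network. To our knowledge, neither the frontier nor the rates in Theorems \ref{thm:binary} and \ref{thm:eq} appear in this literature.

Our constructions have relatives in single-agent problems. One of them embeds the sequential test of \citet{wald} in a scheme that monitors lightly until suspicion arises, as in data-efficient change detection \citep{bv}. \citet{barilla} finds belief cycles and confirmatory learning under costly information about a changing state, and square-root rates are familiar from switching bandits \citep{gm}. As a benchmark, an observer of all signals errs at a rate of order $\eps\log(1/\eps)$ when the Kullback--Leibler divergences are finite \citep{kz}. Our problem differs in that the action is both the decision and the only message.

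\section{Model}

The state $\theta_t\in\{-1,+1\}$, $t=0,1,\ldots$, is a Markov chain with $\theta_0$ uniform and flip probability $\eps\in(0,1/2)$. Agent $t\ge1$ receives a private signal $s_t$ and takes an action $a_t\in\{-1,+1\}$. We set $a_0=+1$. Agent $t$ \emph{switches} if $a_t\ne a_{t-1}$, and she makes a \emph{mistake} if $a_t\neq\theta_t$.

\subsection*{Signals.}
Given the sequence of states, signals are independent and $s_t$ has law $P_{\theta_t}$. Throughout, $P_{+1}$ and $P_{-1}$ are distinct, mutually absolutely continuous and \emph{symmetric}: the likelihood ratio $\lambda=dP_{-i}/dP_i$ against state $i$ has the same law $\mu$ under $P_i$ for both values of $i$. Under $P_{-i}$ it then has law $\nu(d\lambda)=\lambda\,\mu(d\lambda)$, which is also the image of $\mu$ under $\lambda\mapsto1/\lambda$.

Let $L\in(1,\infty]$ be the essential supremum of $\lambda$. Signals are \emph{bounded} if $L<\infty$ and \emph{unbounded} otherwise. In the bounded case $\alpha:=L/(1+L)$ is the strongest private belief. \emph{Binary} signals take values in $\{-1,+1\}$ and equal the state with probability $\alpha$.

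The \emph{power function} of the signal is
\[
\beta(u):=\max\Big\{\int\varphi\,d\nu:\ 0\le\varphi\le1,\ \int\varphi\,d\mu\le u\Big\},\qquad u\in[0,1].
\]
By the Neyman--Pearson lemma, for each action there is a possibly randomized \emph{test of size $u$} that uses one signal and rejects the action with probability $u$ if it matches the state and with probability $\beta(u)$ if it does not. The function $\beta$ is continuous, increasing and concave, with $\beta(0)=0$ and $u<\beta(u)<1$ on $(0,1)$. The ratio $\beta(u)/u$ is nonincreasing and tends to $L$ as $u\to0$.

\subsection*{Agents' Behavior.}
A \emph{profile} is a sequence of measurable rules
\[
a_t=\sigma_t(\omega,a_1,\ldots,a_{t-1},s_t),
\]
where $\omega$ is a random element independent of all states and signals. This covers mixed and correlated strategies, behavioral rules, random observation networks, and any disclosure policy or transfer scheme based on past actions. The substantive restriction is that earlier signals reach agent $t$ only through earlier actions.

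\subsection*{Long-Run Outcomes.}
An \emph{outcome} $(Q,M)$ of a profile is a limit point, as $n\to\infty$, of
\[
\Big(\frac1n\sum_{t=1}^n\Prob[a_t\ne a_{t-1}],\ \ \frac1n\sum_{t=1}^n\Prob[a_t\ne\theta_t]\Big).
\]
We call $Q$ the \emph{volatility} and $M$ the \emph{mistake rate}. Statements about a profile refer to all of its outcomes. Given an outcome and a bounded process $(Y_t)$, we write $\av{Y_t}$ for the limit of $\frac1n\sum_{t\le n}\E[Y_t]$ along a subsequence that yields the outcome. Each proof involves finitely many such averages for a given outcome, and we refine the subsequence so that they all exist. Note that $\av{Y_t}=\av{Y_{t-1}}$.

The signal distribution is fixed, and constants may depend on it. As $\eps\to0$, we write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ stays between two positive constants.

\section{Fads and Excess Volatility}

Call a switch to the wrong action a \emph{fad}. Let
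\[
F:=\av{\one(a_t\ne a_{t-1},\,a_t\ne\theta_t)},\qquad X:=\av{\one(a_{t-1}\ne\theta_t)}.
\]
The transition law gives $X=\eps+(1-2\eps)M$. Relative to copying the predecessor, a fad adds a mistake and any other switch removes one, so $M=X+F-(Q-F)$. Hence
\begin{equation}\label{eq:flow}
Q=\eps(1-2M)+2F,\qquad\text{and so}\qquad Q\le\eps+2F\le\eps+2M.
\end{equation}
In an accurate society, volatility in excess of $\eps$ thus consists essentially of fads and their reversals. Whether it can be avoided depends on the signals.

\begin{proposition}\label{prop:excess}
\leavevmode
\begin{enumerate}[(i)]
\item If signals are bounded, then for every $\eps\in(0,1/2)$ and every profile,
\[
Q\ge\frac{1-2M}{2\alpha-1}\,\eps.
\]
In particular, $M<1-\alpha$ implies $Q>\eps$.
\item If signals are unbounded, there are profiles, one for each small $\eps$, with $Q<\eps$ and with $M\to0$ as $\eps\to0$.
\end{enumerate}
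\end{proposition}

With binary signals a rational agent errs with probability at most $1-\alpha$, whichever past actions she sees. Part (i) therefore gives $Q\ge\eps$ on every observation network, with strict inequality whenever observing others lowers the mistake rate. The phenomenon found by \citet{huang} is, in terms of expected frequencies, a consequence of successful learning from bounded signals.

\section{The Main Result}

The \emph{volatility--accuracy frontier} is
\[
\cM(\eps,\rho):=\inf\{M:\ (Q,M)\text{ is an outcome of some profile and }Q\le\rho\}.
\]

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1/2)$ and every profile,
\[
M+\eps\ge\frac{\eps}{5\beta(Q)+4\eps}.
\]
\item If signals are bounded, then as $\eps\to0$, uniformly over $\rho\in[\eps,1]$,
\[
\cM(\eps,\rho)\asymp\frac\eps\rho+\sqrt\eps.
\]
\item If signals are unbounded and $\rho=\rho(\eps)\le1$ satisfies $\liminf_{\eps\to0}\rho/\eps>1$, then
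\[
\cM(\eps,\rho)\sim\Phi(\eps,\rho):=\min_{0<u\le(\rho-\eps)/2}\Big\{u+\frac{\eps}{\beta(u)}\Big\}.
\]
\end{enumerate}
\end{theorem}

In part (iii), $u$ is the rate of fads. Following the state takes about $\eps$ switches per period and each fad takes two more, which explains the constraint. Each fad costs at least one mistake. In return, a change of state is detected after about $1/\beta(u)$ periods. The theorem says that no use of the history improves on this accounting, and that nothing further need be lost in telling false alarms from true ones.

Let $M^*(\eps):=\cM(\eps,1)$ be the optimal mistake rate when switching is unconstrained, and let $u^*=u^*(\eps)$ be the solution of $u\beta(u)=\eps$.

\begin{corollary}\label{cor:opt}
As $\eps\to0$, $M^*(\eps)\asymp u^*$. Any family of profiles with $M=O(M^*(\eps))$ satisfies $Q=O(u^*)$ and $\beta(Q)\asymp\beta(u^*)$. In particular, if signals are bounded, such a family has $Q\asymp\sqrt\eps$.
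\end{corollary}

Binary signals change at a rate of order one and the state changes at rate $\eps$. Efficient volatility is therefore of the order of their geometric mean. For these signals we can solve the planner's problem to first order. Let $\ell_t$ be the log-likelihood ratio of $\theta_t=+1$ against $\theta_t=-1$ given $a_1,\ldots,a_{t-1}$.

\begin{theorem}\label{thm:binary}
Suppose signals are binary with precision $\alpha$. As $\eps\to0$,
\[
M^*(\eps)=g+O\big(\eps\log(1/\eps)\big),\qquad\text{where}\quad g:=\frac{\sqrt{2(1-\alpha)\eps}}{2\alpha-1}.
\]
The following threshold rule has mistake rate $g+O(\eps\log(1/\eps))$: agent $t$ chooses $a_t=s_t$ if $|\ell_t|\le\log\frac1{\alpha g}$, and $a_t=\operatorname{sign}(\ell_t)$ otherwise.
\end{theorem}

This rule alternates between learning and temporary cascades, as the equilibrium does. The difference is the cascade threshold, which is $\frac12\log(1/\eps)+O(1)$ rather than $\log\frac{\alpha}{1-\alpha}$.

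\section{Analysis}

We first derive an inequality that all profiles obey. We then describe two protocols and sketch how these ingredients prove Theorem \ref{thm:main}. Complete proofs are in the appendix.

\subsection{Belief Dynamics}\label{sec:beliefs}
Fix a profile and let $\cF_t:=\sigma(\omega,a_1,\ldots,a_t)$. We follow the beliefs of an outside observer,
\[
x_t:=\Prob[a_{t-1}\ne\theta_t\mid\cF_{t-1}],\qquad m_t:=\Prob[a_t\ne\theta_t\mid\cF_t].
\]
Given $\cF_{t-1}$, agent $t$ switches when her signal falls in a known set. Let $u_t$ and $v_t$ be the probabilities of this set under $P_{a_{t-1}}$ and $P_{-a_{t-1}}$. The conditional probability of a switch is $p_t:=(1-x_t)u_t+x_tv_t$. Thus $Q=\av{p_t}$, $M=\av{m_t}$, $X=\av{x_t}$ and $F=\av{(1-x_t)u_t}$. Moreover,
\begin{equation}\label{eq:power}
v_t\le\beta(u_t)\qquad\text{and}\qquad v_t\le\beta(p_t).
\end{equation}
The first inequality is the definition of $\beta$. The second follows because either $v_t\le p_t$ or $u_t\le p_t$. By Bayes' rule,
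\begin{equation}\label{eq:update}
x_t=m_{t-1}+\eps(1-2m_{t-1}),\qquad m_t=\frac{x_t(1-v_t)}{1-p_t}\quad\text{if }a_t=a_{t-1}.
\end{equation}
The next lemma says that the observer can be confident for a large share of the time only if the tests are powerful.

\begin{lemma}\label{lem:drift}
For every profile and every $b\in(0,1/2)$,
\[
2\eps(1-2b)\av{(b-x_t)^+}\le b^2\Big(\tfrac12\av{v_t\one(x_t\le b)}+\av{v_t^2}+Q\Big).
\]
\end{lemma}

\subsection{Two Protocols}
If every agent simply switched whenever a test of size $u$ rejected her predecessor's action, each fad would take about $1/\beta(u)$ periods to correct. Both protocols avoid this by testing harder after an alarm. All tests use independent randomization.

The \emph{probation protocol} has parameters $0<u\le w<1$ and an integer $T\ge1$. Agent $t$ tests $a_{t-1}$ and switches if it is rejected. The size of her test is $w$ if one of the previous $T$ agents switched, and $u$ otherwise.

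\begin{lemma}\label{lem:probation}
If $wT<1/2$, the probation protocol satisfies
\[
Q\le\frac{\eps+2u}{1-2wT},\qquad M\le\frac{\eps}{\beta(u)}+Q\Big(T+\frac{(1-\beta(w))^T}{\beta(u)}\Big).
\]
\end{lemma}

This suffices when $u$ is of order $\eps$. When $u$ is much larger, nearly all alarms are false, and society should go back to the old action while it investigates. The \emph{review protocol} does so. It maintains an \emph{incumbent} action, initially $+1$. Each agent tests the incumbent. If it is rejected she \emph{dissents} by taking the other action, and otherwise she takes the incumbent. Given $u,w\in(0,1)$ and $K,H\ge1$, and writing $z:=\beta(w)$, there are two phases.
\begin{itemize}
\item In the \emph{watch phase}, where the protocol starts, tests have size $u$. A dissent is called an \emph{alarm}. It opens a review in the next period, with a score of zero.
\item In a \emph{review}, tests have size $w$. The score rises by $\log(z/w)$ after a dissent and falls by $\log\frac{1-w}{1-z}$ otherwise. Once the score is at least $H$, the incumbent is replaced. Once it is at most $-K$, the incumbent is kept. After either verdict the watch phase resumes.
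\end{itemize}
The incumbent, the phase and the score are functions of past actions, so this is a profile.

\begin{lemma}\label{lem:review}
Fix $w\in(0,1)$ and $K\ge1$. There are constants $\gamma$ and $C$, independent of $\eps$ and $u$, such that for $\eps\le u<1$ and $H=K+\log(u/\eps)$ the review protocol satisfies
\begin{align*}
Q&\le2(1+\gamma)u+C\eps H,\\
M&\le(1+\gamma)u+\frac{1+\ee^{-K}+\min\{1,CuH\}}{1-\ee^{-K}}\cdot\frac{\eps}{\beta(u)}+C\eps H.
\end{align*}
If signals are unbounded, then for each fixed $K$ we have $\gamma\to0$ as $w\to0$.
\end{lemma}

\subsection{Proof Sketch of Theorem \ref{thm:main}}
Lemma \ref{lem:drift} with $b=2X$ gives part (i), which together with \eqref{eq:flow} gives the lower bound in part (ii). For part (iii) we take $b$ close to $2\eps/\beta(F)$. With unbounded signals the terms $\av{v_t^2}$ and $Q$ are negligible, and the lemma shows that agents who do not switch contribute at least about $\eps/\beta(F)$ to the mistake rate. Agents who switch contribute $F$. The matching upper bounds come from the protocols. Since $\beta(w)/w\to\infty$, a spell of tests of small size $w$ can be long enough to expose a wrong action with high probability, yet short enough that a right action is rarely rejected. This is why no constant factor is lost.

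\section{When Agents Are Self-Interested}

Suppose now that each agent observes all past actions and maximizes the probability of matching the current state. As in \citet{huang}, an indifferent agent copies her predecessor. Let $(Q^E,M^E)$ be any outcome of this equilibrium. For $r\in(0,1]$ let
\[
V(r):=\nu(\lambda>1/r),\qquad r^*=r^*(\eps):=\sup\{r\in(0,1]:\ rV(r)\le\eps\}.
\]
Thus $V(r)$ is the probability that an agent overturns a wrong action when the public odds that it is wrong are $r$.

\begin{theorem}\label{thm:eq}
\leavevmode
\begin{enumerate}[(i)]
\item There are constants $c,C>0$ such that $c\eps\le Q^E\le C\eps$ for all $\eps\in(0,1/2)$.
\item If signals are unbounded, then $M^E\sim r^*$ as $\eps\to0$.
\item For bounded and unbounded signals alike, $M^E\asymp\eps/\beta(\eps)$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

At odds $r^*$, the doubt created by the passage of time is just offset by the reassurance of seeing one more agent conform. By Theorem \ref{thm:main}(i), every profile with $Q=O(\eps)$ has a mistake rate of order at least $\eps/\beta(\eps)$. The equilibrium is therefore within a constant factor of the frontier, and any improvement by more than a constant factor requires $Q/\eps\to\infty$.

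Table \ref{tab:rates} compares equilibrium and optimum for three families of signals. In the Gaussian case $\log\lambda$ has standard deviation $\sigma$. Power tails means $V(r)\asymp r^k$ as $r\to0$ for some $k>0$; uniformly distributed private beliefs have $k=1$. In each row the equilibrium has too many mistakes and too few switches, in both cases by an unbounded factor.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Signals & $Q^E$ & $M^E$ & $M^*$ and efficient volatility\\
\midrule
Bounded & $\eps$ & $1$ & $\sqrt\eps$\\[3pt]
Gaussian & $\eps$ & $\ee^{-(\sigma+o(1))\sqrt{2\log(1/\eps)}}$ & $\sqrt\eps\,\ee^{-(\sigma/2+o(1))\sqrt{\log(1/\eps)}}$\\[3pt]
Power tails & $\eps$ & $\eps^{1/(k+1)}$ & $\eps^{(k+1)/(2k+1)}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Orders of magnitude as $\eps\to0$. Efficient volatility is that of any family of profiles with $M=O(M^*)$.}
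\label{tab:rates}
\end{table}

With binary signals the gap can be closed without transfers, by an adaptive version of the uninformed ``guinea pigs'' of \citet{sgroi}. Suppose a platform records the actions and hides the history from agent $t$ exactly when $|\ell_t|\le\log\frac1{\alpha g}$. If earlier agents follow the rule of Theorem \ref{thm:binary}, this event is unchanged when all states and signals are reversed. An agent who is shown nothing therefore keeps a uniform prior and follows her signal. For small $\eps$, an agent who is shown the history has $|\ell_t|>\log L$ and chooses $\operatorname{sign}(\ell_t)$. Rational agents thus carry out the threshold rule. Since each uninformed agent errs with probability $1-\alpha$, they make up only a fraction $O(\sqrt\eps)$ of the population.

\section{Conclusion}

When actions are the only means of communication, accuracy in a changing world has to be paid for with volatility, and the power function of a single signal sets the price. Rational agents use their switches well, up to a constant factor. For the signal families in Table \ref{tab:rates}, their inefficiency comes from switching too rarely.

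Some questions remain. For bounded signals we have determined the frontier only up to constant factors, and the leading constant of the unconstrained optimum only in the binary case. We have also restricted attention to two states and symmetric signals. Finally, we do not know how much of the frontier can be reached by disclosure alone when signals are unbounded.

\appendix
\section{Omitted Proofs}

We use the notation of Section \ref{sec:beliefs} throughout.

\begin{proof}[Proof of Proposition \ref{prop:excess}]
(i) Let $y_t:=|1-2x_t|=(1-2\eps)|1-2m_{t-1}|$. Summing over the two actions of agent $t$,
\[
\E\big[|1-2m_t|\mid\cF_{t-1}\big]=|x_tv_t-(1-x_t)u_t|+|x_t(1-v_t)-(1-x_t)(1-u_t)|.
\]
As a function of $x_t$, the right side is convex, equals $1$ at $0$ and $1$, and equals $|v_t-u_t|$ at $1/2$. It is therefore at most $y_t+(1-y_t)|v_t-u_t|$. Since $1/L\le\lambda\le L$, we have $v_t\le Lu_t$ and $u_t\le Lv_t$, so $|v_t-u_t|\le(2\alpha-1)(u_t+v_t)$. Also,
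\[
p_t\ge\min\{x_t,1-x_t\}(u_t+v_t)=\tfrac12(1-y_t)(u_t+v_t).
\]
Hence
\[
\E\big[|1-2m_t|\mid\cF_{t-1}\big]\le(1-2\eps)|1-2m_{t-1}|+2(2\alpha-1)p_t.
\]
Averaging gives $(2\alpha-1)Q\ge\eps\av{|1-2m_t|}\ge\eps(1-2M)$.

(ii) Choose $u$ with $u\beta(u)=\eps^2/2$, and let each agent switch if a test of size $u$ rejects her predecessor's action. Then $F\le u$ and $Q-F=X\beta(u)$, so \eqref{eq:flow} gives
\[
X\beta(u)=\eps(1-2M)+F.
\]
As $\eps\to0$ we have $u\to0$ and $\beta(u)/u\to\infty$, so $\eps=o(\beta(u))$ and $u=o(\eps)$. Thus $X\to0$, then $M\to0$, and then $X\sim\eps/\beta(u)$. Since $\beta(u)\to0$ and $|X-M|\le\eps$, also $M\sim\eps/\beta(u)$. Therefore $\eps M\sim2u$, and $Q=\eps-2(\eps M-F)<\eps$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Let $f(x):=((b-x)^+)^2$. This function is convex, nonincreasing and at most $b^2$ on $[0,1]$. If $x_t<b$, then $m_{t-1}<b$. So convexity and \eqref{eq:update} give
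\[
f(x_t)-f(m_{t-1})\le f'(x_t)(x_t-m_{t-1})\le-2\eps(1-2b)(b-x_t)^+.
\]
If agent $t$ does not switch, then $m_t\ge x_t(1-v_t)$. Hence
\[
\E[f(m_t)\mid\cF_{t-1}]\le f\big(x_t(1-v_t)\big)+b^2p_t.
\]
For $x\le b$ and $v\in[0,1]$,
\[
f(x(1-v))=f(x)+2(b-x)xv+x^2v^2\le f(x)+\tfrac12b^2v+b^2v^2,
\]
while for $x>b$ we have $f(x(1-v))\le f(b(1-v))=b^2v^2$. Combining these bounds,
\[
\E[f(m_t)\mid\cF_{t-1}]-f(m_{t-1})\le-2\eps(1-2b)(b-x_t)^++b^2\Big(\tfrac12v_t\one(x_t\le b)+v_t^2+p_t\Big).
\]
The left side has long-run average zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:probation}]
Tests of size $w$ are triggered with frequency at most $TQ$, so $F\le u+wTQ$. With \eqref{eq:flow} this gives the bound on $Q$.

Charge a mistake at time $t$ to the last period $\tau\le t$ in which the state or the action changed. Mistakes before the first such period have finite expected number and do not affect $M$. For a mistake at $\tau+k$ to be charged to $\tau$, a wrong action must survive the tests in periods $\tau+1,\ldots,\tau+k$. Each test has power at least $\beta(u)$. A state change is therefore charged at most $\sum_{k\ge0}(1-\beta(u))^k=1/\beta(u)$ mistakes in expectation. After a switch the first $T$ tests have power $\beta(w)$, so a switch is charged at most $T+(1-\beta(w))^T/\beta(u)$ in expectation. State changes and switches have frequencies $\eps$ and $Q$.
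\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:review}]
\emph{Step 1: a review with a frozen state.} Let $S$ denote the score, and put
\[
d:=\log\frac{1-w}{1-z},\qquad I:=w\log\frac wz+(1-w)d>0.
\]
Suppose the state never changes. If the incumbent is right, $\ee^{S}$ is a martingale and $S$ has drift $-I$. If it is wrong, $\ee^{-S}$ is a martingale and $S$ has a positive drift that depends only on $w$. Optional stopping gives the following standard facts.
\begin{enumerate}[(a)]
\item Starting from zero, a right incumbent is replaced with probability at most $\ee^{-H}$, and a wrong one is kept with probability at most $\ee^{-K}$.
\item Starting from zero with a right incumbent, the expected length is at most $(K+d)/I$. The expected number of dissents is thus at most $\gamma:=w(K+d)/I$.
\item From any score in $(-K,H)$ and in either state, the expected remaining length is at most $C_0H$, where $C_0$ depends only on $w$ and $K$.
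\end{enumerate}
Since $(1-w)d\ge z-w$, we have $I/w\ge z/w-1-\log(z/w)$. For unbounded signals, $z/w\to\infty$ and $d\to0$ as $w\to0$, so $\gamma\to0$.

\emph{Step 2: a changing state.} Cut each review into segments on which the state is constant. The \emph{initial} segment, possibly empty, consists of the review periods before the first state change after the alarm. Every review period $t$ with $\theta_t\ne\theta_{t-1}$ starts a \emph{later} segment. Conditional on the whole state sequence and on the past, a segment is distributed as a frozen review that may be cut short. So (a) and (b) apply to initial segments, and (c) applies to all segments.

Let $A_0$ and $A_1$ be the long-run frequencies of alarms against a right and a wrong incumbent. Let $Z$ be the frequency of watch periods with a wrong incumbent, and $N$ the frequency of review periods. Then $A_0\le u$ and $A_1=\beta(u)Z$. Whether $t$ is a review period is determined before $\theta_t$ is drawn, so later segments start with frequency $\eps N$.

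Call a verdict wrong if it selects an incumbent different from the state in the last period of the review. By (a), wrong verdicts have frequency at most $A_0\ee^{-H}+A_1\ee^{-K}+\eps N$. An alarm against a wrong incumbent ends a maximal stretch of watch periods with a wrong incumbent. Every such stretch, unless it starts in period one, begins with a state change or directly after a wrong verdict. As $u\ee^{-H}=\eps\ee^{-K}$, we obtain $A_1\le\eps+\eps\ee^{-K}+A_1\ee^{-K}+\eps N$, that is,
\begin{equation}\label{eq:A1}
A_1\le\frac{1+\ee^{-K}+N}{1-\ee^{-K}}\,\eps\le4\eps.
\end{equation}
By (c), $N\le C_0H(A_0+A_1+\eps N)\le6C_0uH$.

\emph{Step 3: switches and mistakes.} Consider the review periods that do not belong to an initial segment with a right incumbent. By (c) and \eqref{eq:A1}, their frequency is at most $C_0H(A_1+\eps N)\le5C_0\eps H$. By (b), dissents therefore have frequency at most $(1+\gamma)u+4\eps+5C_0\eps H$. The incumbent is replaced only directly after a dissent, so a switch at $t$ requires a dissent at $t-1$ or $t$. This gives the bound on $Q$. When the incumbent is right, mistakes and dissents coincide. Hence
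\[
M\le(1+\gamma)u+Z+5C_0\eps H.
\]
Substituting $Z=A_1/\beta(u)$, \eqref{eq:A1} and $N\le\min\{1,6C_0uH\}$ completes the proof.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

\subsection*{Part (i)}
Since $\eps\le X\le M+\eps$, it suffices to show that $X(5\beta(Q)+4\eps)\ge\eps$. This is clear if $X\ge1/4$. Otherwise apply Lemma \ref{lem:drift} with $b=2X$. We have $\av{(b-x_t)^+}\ge X$. By \eqref{eq:power} and Jensen's inequality, $\av{v_t^2}\le\av{v_t}\le\beta(Q)$, and also $Q\le\beta(Q)$. Thus $2\eps(1-4X)X\le10X^2\beta(Q)$, which is the required inequality.

\subsection*{Part (ii)}
Let $Q\le\rho$. We have $\beta(Q)\le LQ$, $\eps\le\rho$ and $Q\le\eps+2M$. So part (i) yields
\[
M+\eps\ge\frac{\eps}{9L\rho}\qquad\text{and}\qquad(M+\eps)^2\ge\frac{\eps}{10L}.
\]
For small $\eps$ the second inequality implies $M\ge(M+\eps)/2$, and the lower bound follows.

For the upper bound use Lemma \ref{lem:review} with $w=1/2$ and $K=1$. Then $\eps H\le u$, and $\beta(u)\ge u$. So there is a constant $C_1\ge1$ with $Q\le C_1u$ and $M\le C_1(u+\eps/u)$ whenever $\eps\le u<1$. If $\rho\ge C_1\eps$, take $u=\min\{\rho/C_1,\sqrt\eps\}$. If $\rho<C_1\eps$, a constant action gives $Q=0$ and $M=1/2\le C_1\eps/\rho$.

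\subsection*{Part (iii)}
Write $\bar u:=(\rho-\eps)/2$ and $\Phi:=\Phi(\eps,\rho)$. Fix $\delta\in(0,1)$ with $\bar u\ge\delta\eps$ for all small $\eps$. Since signals are unbounded, $\Phi\le\delta\eps+\eps/\beta(\delta\eps)\to0$.

\emph{Lower bound.} Take any sequence $\eps\to0$ and outcomes with $Q\le\rho$. We show that $M\ge(1-o(1))\Phi$, and so we may assume $M\le\Phi$. Then $F\le M\to0$. By \eqref{eq:flow}, $F\le\bar u+\eps M=(1+o(1))\bar u$. Define
\[
\hat u:=\min\{\bar u,\max\{F,\delta\eps\}\},\qquad B:=\beta(\hat u),\qquad b:=2\eps/B.
\]
Then $\delta\eps\le\hat u\le F+\delta\eps$ and $F\le(1+o(1))\hat u$, and hence $Q\le\eps+2F=O(\hat u)$. As $\hat u\to0$, we have $B\to0$ and $\hat u=o(B)$. It follows that
\[
Q=o(B),\qquad\beta(Q)=O(B),\qquad b\to0,\qquad\eps=o(b).
\]

We now estimate the right side of Lemma \ref{lem:drift}. Since $\av{u_t\one(x_t\le b)}\le F/(1-b)$, inequality \eqref{eq:power}, Jensen's inequality and the monotonicity of $\beta(u)/u$ give
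\[
\av{v_t\one(x_t\le b)}\le\beta\big(F/(1-b)\big)\le(1+o(1))B.
\]
For any fixed $\zeta\in(0,1)$, distinguishing $p_t\le\zeta$ from $p_t>\zeta$ gives $v_t^2\le\beta(\zeta)\beta(p_t)+p_t/\zeta$. So $\av{v_t^2}\le\beta(\zeta)\beta(Q)+Q/\zeta$. Letting $\eps\to0$ and then $\zeta\to0$ shows that $\av{v_t^2}=o(B)$. The lemma therefore yields
\[
\av{(b-x_t)^+}\le\frac{b^2B(1/2+o(1))}{2\eps(1-2b)}=\Big(\frac12+o(1)\Big)b.
\]
On the other hand, $(b-x_{t+1})^+\ge(b-\eps-m_t)\one(a_t=a_{t-1})$, and
\[
\av{m_t\one(a_t=a_{t-1})}=\av{\one(a_t=a_{t-1},\,a_t\ne\theta_t)}=M-F.
\]
Hence $\av{(b-x_t)^+}\ge b(1-Q)-\eps-(M-F)$. The two estimates give
\[
M-F\ge\Big(\frac12-o(1)\Big)b=(1-o(1))\frac\eps B.
\]
Since $F\ge\hat u-\delta\eps$, $\eps=o(\eps/B)$ and $\hat u\le\bar u$, we conclude that
\[
M\ge(1-o(1))\Big(\hat u+\frac\eps{\beta(\hat u)}\Big)\ge(1-o(1))\Phi.
\]

\emph{Upper bound.} Let $u^\circ$ attain the minimum in $\Phi$. Then $u^\circ\le2\sqrt\eps$: either $\bar u<\sqrt\eps$, or $u^\circ\le\Phi\le\sqrt\eps+\eps/\beta(\sqrt\eps)\le2\sqrt\eps$. In particular $\Phi\ge\eps/\beta(2\sqrt\eps)$, so $\eps=o(\Phi)$. Fix $\eta\in(0,1)$ and set $u:=\max\{u^\circ,\delta\eps\}/(1+\eta)$. Then
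\[
\eps+2(1+\eta)u\le\rho,\qquad u+\frac\eps{\beta(u)}\le(1+\eta)(\Phi+\delta\eps).
\]
As $\eta$ is arbitrary, it suffices to find, for all small $\eps$, a profile with
\begin{equation}\label{eq:target}
Q\le\eps+2(1+\eta)u,\qquad M\le(1+\eta)\Big(u+\frac\eps{\beta(u)}\Big).
\end{equation}
By passing to subsequences, we need only treat two cases.

First suppose $u/\eps\to\infty$. In Lemma \ref{lem:review} choose $K$ with $(1+\ee^{-K})/(1-\ee^{-K})<1+\eta$, and then $w$ with $\gamma<\eta$. Since $\eps H=o(u)$ and $uH\to0$, the review protocol satisfies \eqref{eq:target} for small $\eps$.

Next suppose $\delta/2\le u/\eps\le R$ for a constant $R$. Use the probation protocol with $T=\lceil(w\beta(w))^{-1/2}\rceil$. As $w\to0$, we have $wT\to0$ and $(1-\beta(w))^T\to0$. Since $\eps\le2u/\delta$, Lemma \ref{lem:probation} gives the first inequality in \eqref{eq:target} once $w$ is small enough in terms of $\eta$ and $\delta$. Then $Q\le(1+4R)\eps$, and
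\[
M\le\frac{\eps}{\beta(u)}\Big(1+(1+4R)\big[T\beta(u)+(1-\beta(w))^T\big]\Big).
\]
Fix $w$ so small that also $(1+4R)(1-\beta(w))^T<\eta$. As $\eps\to0$ we have $u\le w$ and $T\beta(u)\to0$, so \eqref{eq:target} holds. \qed

\section*{Proofs of the Remaining Results}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
For every $u$, either $u\ge u^*$ or $\eps/\beta(u)\ge u^*$. Hence $u^*\le\Phi(\eps,1)\le2u^*$ for small $\eps$. For bounded signals $\beta(u)\asymp u$, so $u^*\asymp\sqrt\eps$. In both cases Theorem \ref{thm:main} gives $M^*\asymp u^*$. Now let $M=O(u^*)$. Since $\eps\le u^*$, \eqref{eq:flow} gives $Q=O(u^*)$, and so $\beta(Q)=O(\beta(u^*))$. Conversely, Theorem \ref{thm:main}(i) gives $5\beta(Q)\ge\eps/(M+\eps)-4\eps$. As $u^*\to0$, this is at least a positive constant times $\eps/u^*=\beta(u^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
We construct an approximate solution of the planner's Bellman equation. Put $b:=\alpha g$ and $D:=1/(L-1)$, and take $\eps$ so small that $b<1$. Then
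\[
g=b(1+1/L),\qquad b^2(1-L^{-2})=2\eps D.
\]
All $O(\cdot)$ terms below depend only on $\alpha$.

\emph{Step 1: an auxiliary function.} Define $h$ on $[0,\infty)$ by
\[
h(r):=\frac{gr-r^2/2}{\eps}\quad(r\le b),\qquad h(r):=h(r/L)+D\quad(r>b).
\]
The two identities above give $h(b)-h(b/L)=D$ and $\eps h'(b-)=b/L=\eps h'(b/L)/L$. So $h$ is continuously differentiable at $b$, and hence everywhere. It is increasing and piecewise quadratic, with $-1\le\eps h''<0$ on each piece. Thus $\eps h'$ is $1$-Lipschitz and
\begin{equation}\label{eq:hprime}
(g-r)^+\le\eps h'(r)\le g,\qquad\eps h'(r)=g-r\quad\text{for }r\le b.
\end{equation}
For $r>b$, the quantity $rh'(r)$ is unchanged when $r$ is divided by $L$. So $rh'(r)\le g^2/(4\eps)=O(1)$ for all $r$. Also $h(b)=O(1)$, so $0\le h(r)=O(\log(1/\eps))$ for $r\le L/\eps$.

We claim that
\begin{equation}\label{eq:htest}
(1-\alpha)+\alpha h(r/L)+(1-\alpha)h(rL)\ge h(r),\qquad\text{with equality if }r\ge b.
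\end{equation}
With $\Delta(r):=h(r)-h(r/L)$, the inequality reads $1+\Delta(rL)\ge L\Delta(r)$. For $r\ge b$ both sides equal $LD$. For $r\le b$ we have $\Delta(r)=(1-L^{-2})(br-r^2/2)/\eps$. So $\Delta$ is nondecreasing and at most $D$, and $L\Delta(r)\le\Delta(rL)+(L-1)D=\Delta(rL)+1$.

\emph{Step 2: the potential.} For $x\in(0,1)$ let
\[
\Psi(x):=(1-x)\,h\Big(\frac x{1-x}\Big)+x\,h\Big(\frac{1-x}x\Big).
\]
This is the expected value of $h$ at the odds against the true state, and $\Psi(x)=\Psi(1-x)$. Fix any profile. We have $x_t\in[\eps,1-\eps]$, and one action changes the odds of a state by a factor of at most $L$. So all odds below lie in $[\eps/L,L/\eps]$, and $\Psi(m_t)$ is a bounded process. For $\xi\le1/2$ with $r=\xi/(1-\xi)\ge\eps/L$,
\[
\Psi'(\xi)=(1+r)h'(r)+h(1/r)-h(r)-(1+r)\frac{h'(1/r)}{r}=h'(r)+O(\log(1/\eps)).
\]
Let $\bar x_t:=\min\{x_t,1-x_t\}$, $\bar m_t:=\min\{m_t,1-m_t\}$ and $r_t:=\bar x_t/(1-\bar x_t)$. By \eqref{eq:update} and the mean value theorem, $\Psi(x_t)-\Psi(m_{t-1})=\eps(1-2\bar m_{t-1})\Psi'(\xi)$ for some $\xi\in[\bar m_{t-1},\bar x_t]$. The odds $r$ of $\xi$ satisfy $|r-r_t|\le4\eps$ and $\bar m_{t-1}h'(r)\le rh'(r)=O(1)$. Therefore
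\begin{equation}\label{eq:psidrift}
\Psi(x_t)-\Psi(m_{t-1})=\eps h'(r_t)+O(\eps\log(1/\eps)).
\end{equation}

Given $\cF_{t-1}$, the action $a_t$ is a constant, $s_t$ or $-s_t$. Call period $t$ \emph{passive} in the first case and \emph{active} otherwise. In a passive period $\Psi(m_t)=\Psi(x_t)$ and $m_t\ge\bar x_t$. In an active period the conditional mistake probability is at least $1-\alpha$. The signal is revealed, so in either state the odds against the true state are divided by $L$ with probability $\alpha$ and multiplied by $L$ otherwise. Applying \eqref{eq:htest} at $r_t$ and $1/r_t$ gives
\[
\E[\Psi(m_t)\mid\cF_{t-1}]\ge\Psi(x_t)-(1-\alpha),\qquad\text{with equality if }r_t\ge b.
\]

\emph{Step 3: verification.} Let $Y_t:=\E[m_t+\Psi(m_t)\mid\cF_{t-1}]-\Psi(m_{t-1})$, so that $\av{Y_t}=M$. By Step 2, up to an error $O(\eps\log(1/\eps))$, we have $Y_t\ge\eps h'(r_t)\ge0$ in active periods and $Y_t\ge\bar x_t+\eps h'(r_t)$ in passive ones. The last expression is at least $g-O(\eps)$. This is clear if $\bar x_t\ge g$. Otherwise $r_t-\bar x_t\le2g^2=O(\eps)$, and it follows from \eqref{eq:hprime}. Active periods have frequency at most $M/(1-\alpha)$, so
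\[
M\ge g-\frac{gM}{1-\alpha}-O(\eps\log(1/\eps)).
\]
If $M\le g$, then $gM=O(\eps)$. Hence $M\ge g-O(\eps\log(1/\eps))$ for every profile.

Under the threshold rule $r_t=\ee^{-|\ell_t|}$. If $r_t\ge b$, then $a_t=s_t$ and $Y_t=\Psi(x_t)-\Psi(m_{t-1})$. If $r_t<b$, then $Y_t=\bar x_t+\Psi(x_t)-\Psi(m_{t-1})$, where $\bar x_t\le r_t$. In both cases \eqref{eq:hprime} and \eqref{eq:psidrift} give $Y_t\le g+O(\eps\log(1/\eps))$. Averaging completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
In equilibrium $\omega$ is trivial, and optimality gives $m_t\le1/2$. So $r_t:=x_t/(1-x_t)\in(0,1]$. Agent $t$ switches exactly when the likelihood ratio against $a_{t-1}$ exceeds $1/r_t$. Thus $v_t=V(r_t)$ and $u_t=U(r_t)$, where $U(r):=\mu(\lambda>1/r)$. Both functions are nondecreasing. We have $0<U(1)<V(1)$ and, by symmetry, $U(1)+V(1)\le1$. Hence $U(1)<1/2$ and $V(1)<1$. When $V(r)>0$, the ratio $U(r)/V(r)$ is the mean of $1/\lambda$ under $\nu$ given $\lambda>1/r$. Therefore
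\begin{equation}\label{eq:UV}
U(r)\le rV(r),\qquad U(r)\le(1-c_0)V(r),\qquad\text{where }c_0:=1-\frac{U(1)}{V(1)}>0.
\end{equation}
If agent $t$ does not switch, then $r_{t+1}=\Gamma(r_t)$, where
\[
\Gamma(r):=y+\frac{\eps(1-y^2)}{1-\eps+\eps y},\qquad y:=r\,\frac{1-V(r)}{1-U(r)}\le r.
\]
With $\eps':=\eps/(1-\eps)$, it follows that
\begin{equation}\label{eq:Gamma}
r-rV(r)+\eps(1-r^2)\le\Gamma(r)\le r-r\big(V(r)-U(r)\big)+\eps'.
\end{equation}

\emph{Part (i).} An agent can always rely on her signal alone, so $M^E$ is bounded away from $1/2$. The lower bound then follows from \eqref{eq:flow}.

For the upper bound let $n:=\lceil1/\eps\rceil$. Fix a history before period $t$ and put $r^{(k)}:=\Gamma^k(r_t)$. By \eqref{eq:UV}, $r(V(r)-U(r))\ge c_0rV(r)\ge c_0U(r)$. Summing \eqref{eq:Gamma} gives
\[
c_0\sum_{k=0}^{n-1}U(r^{(k)})\le1+n\eps'\le4.
\]
Consider the event that the state equals $a_{t-1}$ throughout periods $t,\ldots,t+n-1$. It shows that the conditional probability of no switch in these periods is at least
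\[
\frac12(1-\eps)^{n-1}\prod_{k=0}^{n-1}\big(1-U(r^{(k)})\big)\ge\frac18\,\ee^{-8/c_0}=:c_1,
\]
where we used $1-u\ge\ee^{-2u}$ for $u\le1/2$. Switches followed by $n$ periods without a switch thus have frequency at least $c_1Q^E$. Their frequency is also at most $1/n\le\eps$. So $Q^E\le C\eps$ with $C=1/c_1$.

\emph{Part (ii).} For unbounded signals, $V(r)>0$ for all $r$ and $V(r)\to0$ as $r\to0$. So $r^*\to0$. By monotonicity of $V$,
\begin{equation}\label{eq:rstar}
V(r)\le\eps/r^*\quad\text{for }r<r^*,\qquad V(r)\ge\eps/r^*\quad\text{for }r>r^*.
\end{equation}
In particular $\eps/r^*\le V(2r^*)\to0$. Since $|M^E-X|\le\eps$, it suffices to prove $X\sim r^*$. Divide time into \emph{runs}, a new run starting in the period after each switch. Within a run the odds follow an orbit $r^{(0)},r^{(1)},\ldots$ of $\Gamma$. By part (i), runs start with frequency at most $C\eps$. Fix $\eta\in(0,1/8)$, and let $\eps$ be small in terms of $\eta$.

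For the upper bound let $R:=(1+4\eta)r^*$ and $c_2:=\min\{\eta,c_0/2\}$. We claim that
\begin{equation}\label{eq:descent}
r-\Gamma(r)\ge c_2\,rV(r)\qquad\text{for all }r\in[R,1].
\end{equation}
If $R\le r\le\eta$, then $V(r)-U(r)\ge(1-\eta)V(r)$ by \eqref{eq:UV}, and $rV(r)\ge(1+4\eta)\eps$ by \eqref{eq:rstar}. As $\eps'\le(1+\eta)\eps$, inequality \eqref{eq:Gamma} gives
\[
r-\Gamma(r)\ge\Big(1-\eta-\frac{1+\eta}{1+4\eta}\Big)rV(r)\ge\eta\,rV(r).
\]
If $r>\eta$, then $V(r)-U(r)\ge c_0V(r)$ and $\eps'\le c_0\eta V(\eta)/2\le c_0rV(r)/2$. This proves \eqref{eq:descent}.

An orbit therefore decreases until it is first below $R$. By \eqref{eq:Gamma} and \eqref{eq:descent}, it never exceeds $R+\eps'$ afterwards. Before that time, $r^{(k)}\le(r^{(k)}-r^{(k+1)})/(c_2V(r^{(k)}))$. Fix $\zeta\in(0,1)$. By telescoping, those of these initial terms that exceed $\zeta$ sum to at most $1/(c_2V(\zeta))$. By \eqref{eq:rstar}, the others sum to at most $\zeta r^*/(c_2\eps)$. Hence
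\[
X\le\av{r_t}\le R+\eps'+\frac{C}{c_2}\Big(\frac{\eps}{V(\zeta)}+\zeta r^*\Big).
\]
Divide by $r^*$ and let $\eps$, $\zeta$ and $\eta$ tend to zero in this order. We obtain $\limsup X/r^*\le1$.

For the lower bound let $R':=(1-\eta)r^*$. If $r\le R'$, then \eqref{eq:Gamma} and \eqref{eq:rstar} give
\[
\Gamma(r)-r\ge\eps(\eta-r^2)\ge\eta\eps/2.
\]
If $r\ge R'$, then $\Gamma(r)\ge r(1-V(r))\ge(1-\eta)R'$. To see the last inequality, fix $\zeta$ with $V(\zeta)\le\eta$. It is immediate for $r\le\zeta$, and for $r>\zeta$ we have $r(1-V(r))\ge\zeta(1-V(1))\ge R'$ for small $\eps$. So an orbit reaches $[R',1]$ within $2r^*/(\eta\eps)+1$ steps and stays at or above $(1-\eta)R'$ from then on. Periods with $r_t<(1-\eta)^2r^*$ thus have frequency at most $C\eps(2r^*/(\eta\eps)+1)\to0$. Since $x_t=r_t/(1+r_t)$ and $r^*\to0$, this gives $\liminf X/r^*\ge(1-\eta)^2$. Now let $\eta\to0$.

\emph{Part (iii).} For bounded signals $\eps/\beta(\eps)\asymp1$, and $M^E\asymp1$ by part (i) and Theorem \ref{thm:main}(i). For unbounded signals it suffices to show that, for small $\eps$,
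\begin{equation}\label{eq:betar}
\eps/r^*\le\beta(\eps)\le2\eps/r^*.
\end{equation}
If $r<r^*$ and $\int\varphi\,d\mu\le\eps$, then splitting at $\lambda=1/r$ gives $\int\varphi\,d\nu\le V(r)+\eps/r\le2\eps/r$. If $r^*<r\le1$, take $\varphi=\frac{\eps}{rV(r)}\one(\lambda>1/r)\le1$. It has $\int\varphi\,d\mu\le\eps$ by \eqref{eq:UV}, and $\int\varphi\,d\nu=\eps/r$. Letting $r\to r^*$ from either side proves \eqref{eq:betar}.
\end{proof}

\begin{proof}[Derivation of Table \ref{tab:rates}]
By Theorem \ref{thm:eq} and Corollary \ref{cor:opt}, we need only evaluate $\eps/\beta(\eps)$ and $u^*$, and check that $\beta(Q)\asymp\beta(u^*)$ implies $Q\asymp u^*$. For bounded signals $\beta(u)\asymp u$. For power tails $r^*\asymp\eps^{1/(k+1)}$, so $\beta(u)\asymp u^{k/(k+1)}$ by \eqref{eq:betar}. For Gaussian signals $\beta(u)=\mathcal N(\mathcal N^{-1}(u)+\sigma)$, where $\mathcal N$ is the standard normal distribution function. The usual tail estimate gives, as $u\to0$,
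\[
\beta(u)=u\,\ee^{(\sigma+o(1))\sqrt{2\log(1/u)}}\qquad\text{and}\qquad\frac{u\beta'(u)}{\beta(u)}\to1.
\]
In all three cases the required implication holds, and the entries follow by substitution.
\end{proof}

\end{document}
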